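\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}

\title{The Memory Cost of Fixed Effects in Online BLP Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately random coefficients logit demand with store fixed effects can be estimated by an
algorithm that keeps $M$ bits of memory and reads $T$ markets $p$ times in a fixed, known order. Under boundedness,
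drift, overlap, and nondegeneracy conditions, and for $M\ge C\log T$, the local minimax mean squared error is of
order $1/(1+n(pM))$ for every reading order and every coordinate of the parameter. Here $n(k)$ is the number of hits
of an optimal cache that holds $k$ stores. A stochastic nested fixed point algorithm with a bounded number of bits
per cached store attains this rate. For a balanced panel read week by week, estimation on a subsample of stores is
rate optimal, and the $\sqrt T$ rate requires $pM$ to be at least of the order of the number of stores. In a
single-product Gaussian model with known taste dispersion and unrestricted effects, the characterization extends to
any fixed-effects design, up to a factor $\log T$ in memory. For sparse random designs and $M\le T$, the best
reading order gives an effective sample size $n(M)$ of order $T$ with one set of effects, $T/\log(eT/M)$ with two,
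and only $M$ with three or more.
\end{abstract}

\newpage
\section{Introduction}\label{sec:intro}

Applications of the demand model of \citet{blp1995}, known as BLP, commonly control for fixed effects
\citep{nevo2001,conlon2020}. In scanner data, stores differ persistently in both their customers and their costs. An
instrument that is credible for price changes within a store is therefore often not credible for price differences
between stores.

\citet{lu2026} recently showed that the BLP model can be estimated online. Their stochastic nested fixed point
(SNFP) algorithm reads one market, inverts its shares, updates the parameter, and discards the market. It matches
the first-order precision of the full-sample generalized method of moments (GMM), although what it carries from one
market to the next does not grow with the sample. Its purpose is to spare the researcher the choice between an
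expensive full sample and an imprecise subsample. The theory assumes independent and identically distributed
markets, and the application to store--week data has a common intercept. This leaves open whether the same is
possible when each store has its own effect.

The answer is not obvious. The parameter of interest still has fixed dimension, and the effects need not be reported
or even estimated. The usual within transformation keeps a record for each store, but an algorithm might avoid such
records by compressing many stores into a few statistics. We show that no such device improves the rate, and we
find the rate for every order in which the data can be read.

For a block $I$ of consecutive markets, let $r(I)$ be the residual degrees of freedom left when the fixed effects are
fitted to that block alone. Define the \emph{effective sample size}
\begin{equation}\label{eq:n}
  n(M):=\min\Bigl\{\sum_{b=1}^B r(I_b)+M(B-1)\Bigr\},
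\end{equation}
where the minimum is over all partitions of the data file into consecutive blocks $I_1,\ldots,I_B$. Our main result
is that, with store effects, $M$ bits of memory and $p$ passes, the local minimax mean squared error is of order
$1/(1+n(pM))$. The reading order is known to the estimator and is the same in every pass. Markets are bounded and
independent given the stores. The upper bound needs $M\ge C\log T$ and a drift condition in each store. The lower
bound needs overlap between stores and a nondegeneracy condition, which includes that the instruments differ on
average across stores. It holds at every population with these properties and in every direction of the parameter,
including the dispersion of the random coefficients.

Consider $G$ stores observed for $W$ weeks and read in calendar order. Then $n(M)=(W-1)\min\{M,G\}$. Once there are
more than $pM$ stores, further stores do not improve the rate, and an optimal estimator simply ignores them. Thus
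store effects bring back the trade-off between resources and precision, and subsampling is a rate-optimal response
to it. Table~\ref{tab:n} shows that a random order does not remove the trade-off, whereas sorting by store does.

\begin{table}[t]
\centering
\caption{Order of magnitude of the effective sample size $n(M)$.}\label{tab:n}
\small
\begin{tabular}{lll}
\toprule
Fixed effects & Reading order & $n(M)$\\
\midrule
Store & Week by week & $TM/G$\\
Store & Random (expected value) & $T\sqrt{M/G}$\\
Store & Store by store & $T$\\
Two sets, sparse random design & Best possible & $T/\log(eT/M)$\\
Three or more sets, sparse random design & Best possible & $M$\\
\bottomrule
\end{tabular}

\smallskip
\begin{minipage}{0.85\textwidth}\footnotesize
\textit{Notes:} Each set of effects has $G$ levels and $1\le M\le G$. In the last two rows $T/G$ is a constant and
the orders hold with probability approaching one. See Corollary~\ref{cor:orders} and Theorem~\ref{thm:best}.
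\end{minipage}
\end{table}

Sorting is not a general remedy. We extend \eqref{eq:n} to an arbitrary matrix of fixed effects in a single-product
Gaussian model with known taste dispersion and unrestricted effects. This model is also the ordinary linear
regression with fixed effects. The upper and lower bounds then agree up to a factor $\log T$ in memory. On a sparse
random design with three sets of effects, the mean squared error is at least of order $1/(pM)$ however the file is
sorted on its labels.

The paper makes two contributions. The first and main one is the lower bound. We construct two populations that have
different parameters and the same distribution of a single market. The difficulty is that markets are strongly
informative about their store under both populations, so an algorithm can learn a great deal about any store it
chooses to follow. We split the information in the memory exactly into one term per block. We then represent each
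block as a problem in which two parties hold weakly correlated inputs, with the strong dependence placed in a
variable that both can see. The second contribution is a matching algorithm. It keeps one random bit for each entry
of the instrument matrix of a cached store. It never estimates a fixed effect or stores a mean utility, and its
inner loop is the usual BLP inversion.

\subsection*{Related Literature}

Two lines of work are relevant. The first concerns large-scale estimation in econometrics. \citet{chen2025} and
\citet{lu2026} study stochastic approximation for GMM with a parameter of fixed dimension. \citet{gaure2013},
\citet{conlon2020}, and \citet{berge2026} describe methods for absorbing many fixed effects, and
\citet{jochmans2019} relate the precision of two-way effects to the underlying network. These papers do not give
memory lower bounds. Our algorithm differences the instruments rather than the equation, as in \citet{arellano1995}.

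The second line studies statistical problems under a memory constraint. \citet{shamir2014},
\citet{steinhardt2015}, \citet{sharan2019}, \citet{brown2022}, and \citet{quan2022} prove lower bounds for
high-dimensional and nonparametric problems. Closer to our problem are \citet{crouch2016} and
\citet{diakonikolas2019}, where information comes from repeated labels in an i.i.d.\ stream. The latter paper
bounds the information gained from each sample when, under the null hypothesis, samples say nothing about the
hidden variables. That property fails here. Priors that agree on the law of one sample are used there and in a recent
preprint on entropy estimation \citep{entropy2026}. To our knowledge, the minimax rate under a memory constraint has
not previously been found for a fixed-effects model, for any nontrivial family of reading orders.

The main external tool is an inequality of \citet{hadar2019} for two parties who estimate a correlation, which
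builds on \citet{liu2017}. \citet{hadar2019} also use common randomness to move away from zero correlation, and our
representation of a block adapts that idea. Playing one party against all the others is in the spirit of
\citet{phillips2012}, and the factorization of transcripts is standard \citep{baryossef2004}. Optimal caching goes
back to \citet{belady1966}, and its formulation through intervals is known \citep{berger2018}. The contrast between
two and three sets of effects parallels the contrast between column weights two and three in sparse parity-check
codes \citep{gallager1963}. Our ordering for two sets extends the removal of short cycles used by \citet{chu2018}.

\medskip
Section~\ref{sec:model} describes the model and the class of estimators. Section~\ref{sec:alg} presents the
algorithm. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in
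the appendices.

\section{Discrete Choice Model with Fixed Effects}\label{sec:model}

\subsection{Setup}

Markets are indexed by $t=1,\ldots,T$ in the order in which they are read, with $T\ge2$. Market $t$ belongs to store
$g(t)\in\{1,\ldots,G\}$ and has $J$ inside goods. We observe $O_t=(Z_t,X_t,S_t)$, which consists of instruments
$Z_t\in\RR^{J\times d_z}$, characteristics $X_t$ with rows $x_{jt}'$, and shares
\[
  S_{jt}=\int\frac{\exp(\delta_{jt}+x_{jt}'\Sigma\nu)}{1+\sum_{k=1}^J\exp(\delta_{kt}+x_{kt}'\Sigma\nu)}\,dF(\nu),
  \qquad \delta_t=X_t\theta_1+\alpha_{g(t)}+\xi_t .
\]
Here $F$ is standard normal and $\alpha_g\in\RR^J$ holds the product effects of store $g$. Let $\theta_2$ collect the
free entries of $\Sigma$, and let $\theta=(\theta_1',\theta_2')'\in\Theta\subset\RR^d$. Write
$\tilde\delta(S,X,\theta_2)$ for the exact inverse of the share map \citep{berry1994} and
\[
  u(O;\theta):=\tilde\delta(S,X,\theta_2)-X\theta_1 .
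\]
At the true value $\theta^\ast$, this residual equals $\alpha_{g(t)}+\xi_t$.

Each store has an unobserved type $\eta$, which determines its effects and the law $P_\eta$ of its markets. The effects
may be related to the instruments in any way. The demand shocks satisfy $E[\xi\mid\eta]=0$ and $E[Z'\xi\mid\eta]=0$.
With $\mu(\eta):=E[Z\mid\eta]$, these restrictions are equivalent to
\begin{equation}\label{eq:moment}
  m(\eta;\theta^\ast)=0\ \text{ for all }\eta,\qquad
  m(\eta;\theta):=E\bigl[(Z-\mu(\eta))'u(O;\theta)\mid\eta\bigr],
\end{equation}
the effects of a store being $E[u(O;\theta^\ast)\mid\eta]$. A \emph{population} $\mathbf P$ consists of a distribution
$\pi$ of types on a standard Borel space and the laws $P_\eta$.

\subsection{Online Estimators and the Effective Sample Size}

A \emph{$(p,M)$-estimator} reads $O_1,\ldots,O_T$ in this order $p$ times. Between two reads it keeps only a state in
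$\{0,1\}^M$. The new state may be any measurable function of the old state, the current market, the current position
and pass, the whole sequence of store labels, and a random seed independent of the data. The estimate is a function
of the final state, the labels, and the seed.

Only the memory carried between markets is counted. Computation within a market is free, so the lower bounds cover
every method of simulating or inverting shares. Memory is counted in bits because one real number of unlimited
precision can encode the entire sample. The online phase of SNFP has $M=O(\log T)$ when its iterates are stored with
precision polynomial in $T$.

Let $D$ be the matrix of fixed-effect dummies, with one row per market, and let $D_I$ contain the rows in
$I\subset\{1,\ldots,T\}$. Set
\begin{equation}\label{eq:r}
  r(I):=|I|-\operatorname{rank}(D_I)=\dim\{q\in\RR^T: D'q=0,\ q_t=0\text{ for }t\notin I\},
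\end{equation}
and define $n(M)$ by \eqref{eq:n} for real $M\ge0$. With store effects, $r(I)$ is the number of markets in $I$ minus
the number of distinct stores in $I$.

For store effects, $n$ has a second description. Call $(s,t)$ a \emph{link} if $s<t$ are consecutive visits to the same
store, and say that it is \emph{open} between the reads of $s$ and $t$. For an integer $k$, $n(k)$ is the largest number
of links that can be chosen so that at most $k$ are open at any time (Lemma~\ref{lem:n}). This is the number of hits of
an optimally managed cache with $k$ slots that may decline to admit a store.

\section{The Cached SNFP Algorithm}\label{sec:alg}

Differencing residuals across visits is awkward online, because the residual depends nonlinearly on $\theta$ and the
parameter changes between visits. We difference the instruments instead. For a link $(s,t)$ in a store of type $\eta$,
\begin{equation}\label{eq:unbiased}
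  E\bigl[(Z_t-\hat Z_s)'u(O_t;\theta)\mid\eta\bigr]=m(\eta;\theta)\qquad\text{for every }\theta,
\end{equation}
whenever $\hat Z_s$ is an unbiased random rounding of $Z_s$ and markets are independent given $\eta$. If the entries of
$Z_s$ lie in $[-C_0,C_0]$, we round an entry $z$ to $C_0$ with probability $(1+z/C_0)/2$ and to $-C_0$ otherwise. A cache
slot then takes $Jd_z$ bits.

Algorithm~\ref{alg} gives the procedure. It uses a scaling matrix $A$, a constant $c_0>0$, and a $T^{-2}$-net
$\Theta_T\subset\Theta$ with $O(T^{2d})$ points.

\begin{algorithm}[t]\small
\caption{Cached SNFP}\label{alg}
\DontPrintSemicolon
\textbf{Schedule} (uses the store labels only)\;
Set $k\leftarrow\lfloor M/(2Jd_z)\rfloor$ and choose $n(pk)$ links with at most $pk$ open at any time\;
In each store, keep the first, third, fifth, \ldots\ of the chosen links, so that no two share a market\;
Give each kept link one of $p$ passes and one of $k$ slots, so that links with the same pass and slot are never open
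together\;
\BlankLine
\textbf{Estimation}\;
Choose any $\theta\in\Theta_T$\;
\For{each pass and $t=1,\ldots,T$}{
  \If{a link of this pass starts at $t$}{write $\hat Z_t$ to its slot\;}
  \If{a link $(s,t)$ of this pass ends at $t$, and it is the $i$-th link to be completed overall}{
    Invert the shares of market $t$ to obtain $u(O_t;\theta)$\;
    $\theta\leftarrow\operatorname{proj}_\Theta\{\theta-\gamma_iA(Z_t-\hat Z_s)'u(O_t;\theta)\}$, where
    $\gamma_i=1/\{c_0(i+1)\}$\;
    Round $\theta$ to the nearest point of $\Theta_T$\;
  }
}
\Return $\hat\theta\leftarrow\theta$\;
\end{algorithm}

\subsection*{Implementation Details}

Passes and slots can be assigned greedily in the order in which links open, since at most $pk$ links are open at once.
In calendar order, the schedule follows $k$ stores in each pass and skips all others. In store order, one slot
suffices. For an irregular order, the schedule must be computed from the labels beforehand, and this computation is
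not charged to $M$. The lower bounds grant every competing estimator the same knowledge of the labels.

\section{Minimax Theory}\label{sec:theory}

Section~\ref{sec:one} treats the BLP model with store effects. Section~\ref{sec:multi} treats arbitrary fixed effects in
a Gaussian model. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants.

\subsection{Store Effects}\label{sec:one}

We list the assumptions and then discuss them.

\begin{assum}[Sampling]\label{ass:sampling}
The labels $g(1),\ldots,g(T)$ are given. The types $\eta_1,\ldots,\eta_G$ are i.i.d.\ with law $\pi$. Given the types,
the markets are independent and $O_t$ has law $P_{\eta_{g(t)}}$. Restriction \eqref{eq:moment} holds for some
$\theta^\ast\in\Theta$.
\end{assum}

\begin{assum}[Regular markets]\label{ass:regular}
$\Theta$ is compact and convex. Markets take values in a fixed compact set $\mathcal O$ on which all $J+1$ shares are
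positive and the entries of $Z$ lie in $[-C_0,C_0]$.
\end{assum}

\begin{assum}[Drift]\label{ass:drift}
For a known $d\times d_z$ matrix $A$ and a known $c_0>0$,
\[
  (\theta-\theta^\ast)'A\,m(\eta;\theta)\ge c_0\|\theta-\theta^\ast\|^2\qquad\text{for all }\theta\in\Theta
  \text{ and all }\eta .
\]
\end{assum}

\begin{assum}[Overlap and nondegeneracy]\label{ass:overlap}
$\theta^\ast$ is interior to $\Theta$, and the following hold.
\begin{enumerate}
\item[(i)] There are a probability measure $Q$ and $\omega\in(0,1)$ such that $P_\eta\ge\omega Q$ for all $\eta$.
\item[(ii)] Let $f(O;\theta)\in\RR^{J+d_z}$ stack $u(O;\theta)$ and $Z'u(O;\theta)$. The residual from the $L^2(Q)$
projection of $f(O;\theta^\ast)$ on a constant and the entries of $Z$ has a nonsingular covariance matrix.
\item[(iii)] $V_\mu:=E_\pi[(\mu(\eta)-\bar\mu)'(\mu(\eta)-\bar\mu)]$ is nonsingular, where $\bar\mu:=E_\pi\mu(\eta)$.
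\end{enumerate}
\end{assum}

Assumptions~\ref{ass:regular} and~\ref{ass:drift} are counterparts of conditions in \citet{lu2026}. We take the scaling
matrix as given and impose the drift in each store, because the results cover every label sequence, including one with
a single store.

Assumption~\ref{ass:overlap} is used only for the lower bound. Part~(i) says that the stores' distributions have a common
component. Part~(ii) excludes exact linear relations among the moment functions. Part~(iii) says that the instruments
vary between stores, which is the reason to include store effects. Some condition of this kind is needed. If $\mu(\eta)$
is known to be constant, then \eqref{eq:unbiased} holds even when $s$ and $t$ belong to different stores, and one slot
suffices in any order.

The four assumptions are compatible. Take a law $Q$ on $\mathcal O$ that satisfies (ii) and
$E_Q[u(O;\theta^\ast)\mid Z]=0$. Suppose that $Zv$ is nonconstant for every $v\ne0$ and that
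$E_Q[(Z-E_QZ)'\nabla_\theta u(O;\theta^\ast)]$ has a left inverse $A$. Let a type be a uniformly drawn sign and entry
$(j,l)$, with $dP_\eta/dQ=1\pm\epsilon(Z_{jl}-E_QZ_{jl})$. For small $\epsilon$ and a small ball $\Theta$ around
$\theta^\ast$, all four assumptions hold. The store effects are zero in this example, so the cost found below is a cost of
allowing for them, whether or not they are present.

The first theorem bounds the risk of the algorithm.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{ass:sampling}--\ref{ass:drift}, there is a constant $C$, depending only on
$(\mathcal O,C_0,\Theta,A,c_0)$, such that for every label sequence, every $p\ge1$, and every $M\ge C\log T$,
Algorithm~\ref{alg} is a $(p,M)$-estimator and
\[
  E\bigl[\|\hat\theta-\theta^\ast\|^2\mid\eta_1,\ldots,\eta_G\bigr]\le\frac{C}{1+n(pM)} .
\]
\end{theorem}

The second theorem is the central result. It shows that no other use of the same memory has a better rate.

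\begin{theorem}[Lower bound]\label{thm:lower}
Let $\mathbf P^0$ satisfy Assumptions~\ref{ass:sampling}, \ref{ass:regular}, and~\ref{ass:overlap} with parameter
$\theta^0$. There are $\bar c,C>0$ with the following property. Fix $c\in(0,\bar c]$, a unit vector $e\in\RR^d$, a label
sequence, and $p,M\ge1$, and set $h:=c/\sqrt{1+n(pM)}$. Then there is a population $\mathbf P^1$ with the same $\pi$ and
with $|dP^1_\eta/dP^0_\eta-1|\le Ch$ that satisfies Assumptions~\ref{ass:sampling} and~\ref{ass:regular} with parameter
$\theta^1=\theta^0+he$, and such that every $(p,M)$-estimator obeys
\[
  \max_{i\in\{0,1\}}\PP^i\bigl(|e'(\hat\theta-\theta^i)|\ge h/2\bigr)\ge\tfrac13 ,
\]
where $\PP^i$ denotes probability under $\mathbf P^i$. If $\mathbf P^0$ satisfies Assumption~\ref{ass:drift} with constant
$2c_0$, then $\bar c$ can be chosen so that $\mathbf P^1$ satisfies it with constant $c_0$.
\end{theorem}

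The two theorems together give the local minimax rate.

\begin{corollary}[Local minimax rate]\label{cor:minimax}
Let $\mathbf P^0$ satisfy Assumptions~\ref{ass:sampling}--\ref{ass:overlap} with drift constant $2c_0$, and fix $\epsilon>0$.
Let $\mathcal P$ be the set of populations with the same $\pi$ that satisfy
Assumptions~\ref{ass:sampling}--\ref{ass:drift} with the same $A$ and constant $c_0$, and whose laws $P_\eta$ are all within
total variation distance $\epsilon$ of $P_\eta^0$. Then
\[
  \inf_{(p,M)\text{-estimators}}\ \sup_{\mathbf P\in\mathcal P}\
  E_{\mathbf P}\bigl[\{e'(\hat\theta-\theta^\ast(\mathbf P))\}^2\bigr]\asymp\frac1{1+n(pM)},
\]
uniformly over $T$, label sequences, unit vectors $e$, $p\ge1$, and $M\ge C\log T$.
\end{corollary}

Memory and passes enter only through their product. It remains to evaluate $n$.

\begin{corollary}[Three reading orders]\label{cor:orders}
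Let $M\ge1$ be an integer.
\begin{enumerate}
\item[(i)] If $G$ stores are read in the same order in each of $W$ weeks, then $n(M)=(W-1)\min\{M,G\}$.
\item[(ii)] If the labels are i.i.d.\ uniform on $G\ge2$ stores and $M\le G\le T$, then $E\,n(M)\asymp T\sqrt{M/G}$, with
absolute constants.
\item[(iii)] If the markets are sorted by store and all $G$ stores appear, then $n(M)=T-G$.
\end{enumerate}
\end{corollary}

In case~(i) with $W\ge2$, the risk in Corollary~\ref{cor:minimax} is of order
\[
  \frac1T\max\Bigl\{1,\frac{G}{pM}\Bigr\},
\]
and it is attained by discarding all but $O(pM)$ stores. The $\sqrt T$ rate is attainable if and only if $pM/G$ is
bounded away from zero. This is a modest requirement for tens of thousands of stores, but it cannot be made independent of
their number. In case~(ii), $n(pM)=o_p(T)$ whenever $pM=o(G)$, so a random order does not relax the requirement.

\begin{remark}\label{rem:blocks}
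The proof of Theorem~\ref{thm:lower} restricts memory only at the boundaries of the blocks in \eqref{eq:n}. In calendar
order, the bound holds even if the estimator may hold an entire week of data and perform any computation on it, provided
that it carries only $M$ bits to the next week.
\end{remark}

\subsection{Several Sets of Fixed Effects}\label{sec:multi}

With several sets of effects, the file generally cannot be sorted by all of them at once. To study this case, let $J=1$ and
let $\theta_2$ be known. The mean utility $y_t:=\tilde\delta(S_t,x_t,\theta_2)$ is then observed and carries the same
information as the share. In this subsection $\theta$ is the scalar coefficient on $x_t$, and the following condition
replaces Assumptions~\ref{ass:sampling}--\ref{ass:overlap}.

\begin{assum}[Gaussian model]\label{ass:gauss}
Market $t$ consists of $(x_t,y_t)\in\RR^2$, and in vector form
\[
  y=\theta x+D\alpha+\xi,\qquad x=D\mu+v .
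\]
The matrix $D$ is arbitrary and known to the estimator, $v$ and $\xi$ are independent $N(0,I_T)$ vectors, $|\theta|\le1$,
and the vectors $\alpha$ and $\mu$ are unrestricted.
\end{assum}

Let $\mathcal R(D,p,M)$ be the infimum over $(p,M)$-estimators of $\sup_{\theta,\alpha,\mu}E(\hat\theta-\theta)^2$. Define $n$
from $D$ by \eqref{eq:n} and \eqref{eq:r}.

\begin{theorem}[Arbitrary fixed effects]\label{thm:general}
Under Assumption~\ref{ass:gauss}, there are absolute constants $c,C>0$ such that, for every $D$, every $p\ge1$, and every
$M\ge C\log T$,
\[
  \frac{c}{1+n(pM)}\le\mathcal R(D,p,M)\le\frac{C}{1+n(pM/\log T)} .
\]
The lower bound holds for all $M\ge1$.
\end{theorem}

Unlike Theorem~\ref{thm:lower}, this lower bound uses the fact that the effects can be arbitrarily large.

Now let the researcher sort the file in any way that depends on $D$, and let $n^\ast(M)$ be the maximum of $n(M)$ over all
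orders of the rows. In a \emph{random $K$-way design}, there are $K$ sets of effects with $G$ levels each, and every market
draws its $K$ labels independently and uniformly.

\begin{theorem}[The best reading order]\label{thm:best}
Fix $K\ge1$ and an integer $\kappa>2K$, and consider a random $K$-way design with $T=\kappa G$. With probability approaching
one as $G\to\infty$, simultaneously for all $1\le M\le T$,
\[
  n^\ast(M)\asymp
  \begin{cases}
    T, & K=1,\\
    T/\log(eT/M), & K=2,\\
    M, & K\ge3,
  \end{cases}
\]
with constants that depend only on $K$ and $\kappa$.
\end{theorem}

The full sample has at least $T/2$ residual degrees of freedom in all three cases, so the differences are due entirely to
memory. Suppose that $M\ge C\log T$ and $pM\le T/\log T$. By Theorems~\ref{thm:general} and~\ref{thm:best}, the minimax risk
under the best order is of order $1/T$ for $K=1$ and of order $\log\{T/(pM)\}/T$ for $K=2$. For $K\ge3$ it lies between constant
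multiples of $1/(pM)$ and $(\log T)/(pM)$.

\begin{remark}[Store and week effects]\label{rem:tiles}
Sparsity matters in Theorem~\ref{thm:best}. Consider a complete panel with store and week effects. Cutting between weeks gives
$n(M)\le M(W-1)$ in calendar order, and cutting between stores gives $n(M)\le M(G-1)$ in store order. Reading the panel in
tiles of two stores and two weeks gives $n(1)\ge\lfloor G/2\rfloor\lfloor W/2\rfloor$ by Lemma~\ref{lem:n}(ii), since each tile
has $r=1$. When both $G$ and $W$ are large relative to $M$, this layout is much better than either of the usual ones.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Online BLP estimation reaches full-sample precision with little memory when single markets identify the parameter. Fixed
effects move the identifying information into comparisons between markets, and those comparisons must pass through memory.
Under our assumptions, the effective sample size \eqref{eq:n} measures how much information can pass. For store effects it
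gives the minimax rate in every reading order, and a small change to SNFP attains that rate.

The results concern rates, and we have not determined sharp constants or a limit distribution for the cached estimator. Three
other questions remain open. When labels are random and not known in advance, our lower bound applies but need not be tight. We
do not cover passes that use different orders. Finally, for several sets of effects we have treated only the Gaussian model
with known taste dispersion, and a logarithmic gap in memory remains.

\clearpage
\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Notation and Preliminary Lemmas}

The constants $c$ and $C$ may change from line to line and never depend on $T$, $p$, $M$, or the labels. Logarithms are natural
unless indicated. We write $\KL$ for the Kullback--Leibler divergence and $\PP_Y$ for the law of $Y$ under $\PP$.

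The first lemma collects the properties of the effective sample size.

\begin{lemma}[Effective sample size]\label{lem:n}
For any matrix $D$:
\begin{enumerate}
\item[(i)] $n$ is nondecreasing, $n(M)\le r(\{1,\ldots,T\})$, and $n(\lambda M)\ge\lambda n(M)$ for $\lambda\in[0,1]$.
\item[(ii)] $n(M)\ge\sum_i\min\{M,r(H_i)\}$ for any disjoint intervals $H_i\subset\{1,\ldots,T\}$.
\item[(iii)] For each integer $k\ge1$, there is a partition into consecutive blocks with $r(I_b)\le k$ for all $b$ and
$\sum_br(I_b)\ge n(k)/2$.
\item[(iv)] With store effects and an integer $k\ge1$, $n(k)$ is the largest size of a set of links of which at most $k$ are open
at any time.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate from \eqref{eq:n}.

For (ii), fix a partition. Each $H_i$ is either cut by a block boundary, which costs $M$, or contained in one block. A boundary cuts
at most one $H_i$. By \eqref{eq:r}, $r(I_b)$ is at least the sum of $r(H_i)$ over the intervals contained in $I_b$.

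For (iii), adding a row raises $r$ by zero or one. Close each block as soon as $r$ reaches $k$. Then $k(B-1)\le\sum_br(I_b)$, so
$n(k)\le2\sum_br(I_b)$.

For (iv), identify a link $\ell=(s,t)$ with the set of gaps $\{s,\ldots,t-1\}$, where gap $j$ lies between markets $j$ and $j+1$.
Linear programming duality gives
\[
  \max_{0\le x\le1}\Bigl\{\sum_\ell x_\ell:\sum_{\ell\ni j}x_\ell\le k\ \ \forall j\Bigr\}
  =\min_{y,z\ge0}\Bigl\{k\sum_jy_j+\sum_\ell z_\ell: z_\ell+\sum_{j\in\ell}y_j\ge1\ \ \forall\ell\Bigr\}.
\]
The gap--link incidence matrix has consecutive ones in each column and is therefore totally unimodular. Hence both programs have
integer optimal solutions \citep[Chapter~19]{schrijver1986}, which take values in $\{0,1\}$. On the right, the gaps with $y_j=1$
define a partition, and $z$ counts the links contained in a block. A block $I$ contains exactly $r(I)$ links. The right side is
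therefore $n(k)$.
\end{proof}

\begin{lemma}[Regularity]\label{lem:reg}
Under Assumption~\ref{ass:regular}, $u$ and its first two derivatives in $\theta$ are bounded on $\mathcal O\times\Theta$.
\end{lemma}

\begin{proof}
The share map is smooth in $(\delta,X,\theta_2)$, since the derivatives of its integrand are locally bounded by polynomials in $\nu$.
It is a bijection in $\delta$ onto the interior of the simplex \citep{berry1994}. Its Jacobian in $\delta$ is an average of matrices
$\operatorname{diag}(s)-ss'$ with $s>0$ and $\sum_js_j<1$, which are positive definite. The implicit function theorem shows that
$\tilde\delta$ is smooth, and compactness gives the bounds.
\end{proof}

The next lemma is quoted from \citet[inequality (10), from their Theorems 4 and 5]{hadar2019}. We have bounded the mutual
information in their inequality by the length of the transcript.

\begin{lemma}[Two parties with correlated inputs]\label{lem:hlps}
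Under $\PP^{(\rho)}$, let $(U_i,V_i)$ be finitely many i.i.d.\ pairs with correlation $\rho$, either uniform signs or jointly normal with
standard marginals. One party holds $U$ and the other holds $V$. They exchange messages over finitely many rounds, each message
depending on the sender's input, private randomness, and earlier messages. If the transcript $\Pi$ takes at most $2^k$ values, then
\[
  \KL\bigl(\PP^{(\rho)}_{U,\Pi}\,\|\,\PP^{(0)}_{U,\Pi}\bigr)\le\rho^2k\log2 .
\]
\end{lemma}

We now pass from two parties to a stream. Consider two hypotheses $\PP^0$ and $\PP^1$ on a latent variable $\Lambda$ and the data
$Y_1,\ldots,Y_B$ of $B$ consecutive blocks. Suppose that $\Lambda$ has the same law under both, and that the blocks are independent
given $\Lambda$ under both. Say that block $b$ has a \emph{$(\rho,\Delta_b)$-representation} if, for $i=0,1$, the law
$\PP^i_{\Lambda,Y_b}$ can be generated as follows.
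\begin{enumerate}
\item[(a)] Draw a public variable $\Xi$ from a law $\nu^i$, where $\KL(\nu^1\|\nu^0)\le\Delta_b$.
\item[(b)] Independently, draw $(U,V)$ as in Lemma~\ref{lem:hlps}, with correlation $\rho$ if $i=1$ and $0$ if $i=0$.
\item[(c)] Generate $\Lambda$ from $(\Xi,U)$ and $Y_b$ from $(\Xi,V)$, using independent randomness and rules that do not depend on $i$.
\end{enumerate}
The representations of different blocks need not be compatible with one another. This is what allows the same store to appear in
many blocks.

\begin{lemma}[Information in the memory]\label{lem:block}
If each block $b$ has a $(\rho,\Delta_b)$-representation, then every $(p,M)$-estimator satisfies
\[
  \KL\bigl(\PP^1_{\hat\theta}\,\|\,\PP^0_{\hat\theta}\bigr)\le\sum_{b=1}^B\Delta_b+3\rho^2pM(B-1).
\]
\end{lemma}

\begin{proof}
By conditioning on the seed, we may take the estimator to be deterministic. If $B=1$, the data are generated from $(\Xi,V)$, and $V$
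has the same law under both hypotheses and is independent of $\Xi$. Data processing gives the bound $\Delta_1$. Now let $B\ge2$.

\emph{Step 1: one term per block.} Let $\Pi_b$ list the states that enter and leave block $b$ in all passes, a total of $2pM$ bits.
Let $\Pi=(\Pi_1,\ldots,\Pi_B)$. Fix a value $s$ of $\Pi$ that starts from the initial state and in which each leaving state equals
the next entering state. Then $\Pi=s$ if and only if, for each $b$, the data $Y_b$ map every entering state in $s_b$ to the
corresponding leaving state. This condition involves only $Y_b$ and $s_b$. Let $q^i_b(s_b,\Lambda)$ be its probability given
$\Lambda$ under $\PP^i$. Conditional independence gives
\[
  \PP^i(\Pi=s\mid\Lambda)=\prod_{b=1}^Bq_b^i(s_b,\Lambda).
\]
Let $\PP^{[b]}$ be the law in which, given $\Lambda$, block $b$ follows hypothesis $0$ and all other blocks follow hypothesis $1$. The
likelihood ratio of $\PP^1_{\Lambda,\Pi}$ to $\PP^{[b]}_{\Lambda,\Pi}$ is $q_b^1/q_b^0$, which is a function of $(\Lambda,\Pi_b)$. Hence
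\begin{equation}\label{eq:split}
  \KL\bigl(\PP^1_{\Lambda,\Pi}\|\PP^0_{\Lambda,\Pi}\bigr)
  =\sum_bE^1\log\frac{q_b^1(\Pi_b,\Lambda)}{q_b^0(\Pi_b,\Lambda)}
  =\sum_b\KL\bigl(\PP^1_{\Lambda,\Pi_b}\|\PP^{[b]}_{\Lambda,\Pi_b}\bigr).
\end{equation}

\emph{Step 2: one block against the rest.} Fix $b$ and use its representation. Both parties see $\Xi$. The holder of $V$ generates
$Y_b$. The holder of $U$ generates $\Lambda$, and then draws all other blocks from their conditional laws under hypothesis $1$. They
run the estimator and send its state whenever it enters or leaves block $b$. The transcript is $\Pi_b$. This protocol does not depend
on $i$, and it gives $(\Lambda,\Pi_b)$ its law under $\PP^1$ if $i=1$ and its law under $\PP^{[b]}$ if $i=0$.

Given $\Xi$, the event that a particular transcript occurs is the intersection of two events, each involving the input and private
randomness of only one party. So the conditional law of $\Lambda$ given $(\Xi,U,\Pi_b)$ does not depend on $i$. The $b$-th term of
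\eqref{eq:split} is therefore at most the divergence between the two laws of $(\Xi,U,\Pi_b)$. By the chain rule, and
Lemma~\ref{lem:hlps} applied for each value of $\Xi$, this is at most $\Delta_b+2\rho^2pM\log2$.

Finally, $\hat\theta$ is a function of $\Pi$, and $2B\log2\le3(B-1)$ for $B\ge2$.
\end{proof}

The last lemma moves the parameter while leaving the law of a single market unchanged.

\begin{lemma}[A hidden change of parameter]\label{lem:perturb}
Let $\mathbf P^0$ satisfy Assumptions~\ref{ass:sampling}, \ref{ass:regular}, and~\ref{ass:overlap} with parameter $\theta^0$, and put
$d_f:=J+d_z$. There are $h_0,C_1>0$ such that the following holds for $0<h\le h_0$ and every unit vector $e$, with $\rho:=C_1h\le1/2$.
There are functions $a_l(\eta)$ and $\varphi_l(O)$, $l=1,\ldots,d_f$, bounded by one in absolute value, with $E_\pi a_l=0$ and
$E_Q\varphi_l=0$, such that
\begin{equation}\label{eq:P1}
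  P^1_\eta:=(P^0_\eta-\omega Q)+\frac{\omega}{d_f}\sum_{l=1}^{d_f}\bigl\{1+\rho\,a_l(\eta)\varphi_l\bigr\}Q
\end{equation}
satisfies \eqref{eq:moment} at $\theta^1=\theta^0+he\in\Theta$. Moreover $|dP^1_\eta/dP^0_\eta-1|\le\rho$. If $\mathbf P^0$ satisfies
Assumption~\ref{ass:drift} with constant $2c_0$, then, for small enough $h_0$, $\mathbf P^1$ satisfies it with constant $c_0$.
\end{lemma}

\begin{proof}
Let $m^i$ be the moment function under $\mathbf P^i$. Let $\tilde f$ be the residual from the $L^2(Q)$ projection of $f(\cdot;\theta^1)$ on a
constant and the entries of $Z$, and set $\phi:=(E_Q\tilde f\tilde f')^{-1}\tilde f$. By Assumption~\ref{ass:overlap}(ii) and
Lemma~\ref{lem:reg}, $\phi$ is well defined and uniformly bounded for small $h$. It is orthogonal to constants and to the entries of $Z$,
and $E_Q[f(O;\theta^1)\phi']$ is the identity matrix. Define
\[
  \psi_1(\eta):=(\mu(\eta)-\bar\mu)V_\mu^{-1}E_\pi m^0(\cdot\,;\theta^1)\in\RR^J,\qquad
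  \psi_2(\eta):=\mu(\eta)'\psi_1(\eta)-m^0(\eta;\theta^1)\in\RR^{d_z},
\]
and stack them as $\psi(\eta)$. Then $E_\pi\psi_1=0$ and $E_\pi[\mu'\psi_1]=E_\pi m^0(\cdot\,;\theta^1)$, so $E_\pi\psi=0$. Since
$m^0(\eta;\theta^0)=0$, Lemma~\ref{lem:reg} gives $\|\psi(\eta)\|\le Ch$.

Choose $C_2$ such that the entries of $\phi$ are bounded by $C_2$ and those of $\psi$ by $C_2h$. Let $\varphi:=\phi/C_2$,
$a:=\psi/(C_2h)$, and $C_1:=d_fC_2^2/\omega$. Then \eqref{eq:P1} reads
\[
  P_\eta^1=P_\eta^0+\{\psi(\eta)'\phi\}\,Q .
\]
This is a probability measure, and its density with respect to $P^0_\eta$ is within $\rho$ of one, because $|\psi'\phi|\le\omega\rho$ and
$\omega Q\le P_\eta^0$. The orthogonality of $\phi$ and $Z$ shows that $\mu(\eta)$ is unchanged. The conditional mean of $f(O;\theta^1)$
changes by $\psi(\eta)$. Therefore
\[
  m^1(\eta;\theta^1)=m^0(\eta;\theta^1)+\psi_2(\eta)-\mu(\eta)'\psi_1(\eta)=0 .
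\]

For the drift, $m^1-m^0$ and its derivative in $\theta$ are $O(h)$ uniformly in $(\eta,\theta)$. Letting $\theta\to\theta^0$ in the drift
condition for $\mathbf P^0$ gives $v'A\nabla_\theta m^0(\eta;\theta^0)v\ge2c_0\|v\|^2$ for all $v$. By Lemma~\ref{lem:reg}, there is a ball in
$\Theta$ of fixed radius $r_0$ around $\theta^0$ on which $v'A\nabla_\theta m^1(\eta;\theta)v\ge c_0\|v\|^2$ for small $h$. Integrating from
$\theta^1$ gives the drift on this ball. Outside it,
\[
  (\theta-\theta^1)'Am^1(\eta;\theta)-c_0\|\theta-\theta^1\|^2\ge c_0\|\theta-\theta^0\|^2-Ch\ge c_0r_0^2-Ch,
\]
which is nonnegative for small $h$.
\end{proof}

\section{Proofs of the Theorems for Store Effects}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The slots take at most $M/2$ bits. The iterate takes $O(\log T)$ bits, which is at most $M/2$ for large $C$. The schedule and the index $i$
are functions of the labels, the pass, and the position. So the algorithm is a $(p,M)$-estimator. For large $C$ we also have
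$k\ge M/(4Jd_z)$. By Lemma~\ref{lem:n}(i) and (iv), the number $N$ of updates satisfies
\[
  N\ge\frac{n(pk)}2\ge\frac{n(pM)}{8Jd_z}.
\]

Condition on the types. The kept links share no market. Hence the two markets and the rounding used in update $i$ are independent of the
previous iterate $\theta_{(i-1)}$, including when $p>1$. By \eqref{eq:unbiased}, the update direction has conditional mean
$Am(\eta;\theta_{(i-1)})$, where $\eta$ is the type of the link's store. It is bounded by Lemma~\ref{lem:reg}. The projection is
nonexpansive, and rounding to $\Theta_T$ adds $O(T^{-2})$ to the squared error. Since $i+1\le T$, Assumption~\ref{ass:drift} shows that
$v_i:=E\|\theta_{(i)}-\theta^\ast\|^2$ satisfies
\[
  v_i\le\Bigl(1-\frac2{i+1}\Bigr)v_{i-1}+\frac{C'}{(i+1)^2},\qquad i=1,\ldots,N .
\]
Enlarge $C'$ so that $v_0\le C'$. If $v_{i-1}\le C'/i$, then
\[
  v_i\le\frac{C'}{i+1}-\frac{C'}{i(i+1)}+\frac{C'}{(i+1)^2}\le\frac{C'}{i+1}.
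\]
By induction $v_N\le C'/(N+1)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\mathbf P^1$ from Lemma~\ref{lem:perturb}, a partition that attains $n(pM)$, and $\Lambda=(\eta_1,\ldots,\eta_G)$. We show that each block
$I$ has a $(\rho,2\rho^2r(I))$-representation with sign inputs. Stores are treated independently, according to their number of visits in $I$.

If a store does not appear, the holder of $U$ draws its type from $\pi$.

If a store appears $j\ge2$ times, its type and all $j$ markets are drawn from their law under hypothesis $i$ and included in $\Xi$. The
divergence is bounded by the chi-squared divergence, so $\KL(P^1_\eta\|P_\eta^0)\le\rho^2$. This store therefore contributes at most
$j\rho^2\le2(j-1)\rho^2$ to $\KL(\nu^1\|\nu^0)$. These contributions sum to at most $2\rho^2r(I)$.

If store $g$ appears once, toss a public coin. With probability $1-\omega$, draw its type and market from
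$\pi(d\eta)(P^0_\eta-\omega Q)(dO)/(1-\omega)$ and include both in $\Xi$. With probability $\omega$, include in $\Xi$ only a uniform index
$l\in\{1,\ldots,d_f\}$. In that case the holder of $U$ draws the type from $(1+U_ga_l)\pi$, and the holder of $V$ draws the market from
$(1+V_g\varphi_l)Q$. Both are probability measures, and
\[
  E\bigl[(1+U_ga_l(\eta))(1+V_g\varphi_l(O))\bigr]=1+E[U_gV_g]\,a_l(\eta)\varphi_l(O).
\]
By \eqref{eq:P1}, the type and market have law $\pi(d\eta)P^1_\eta(dO)$ when the correlation is $\rho$, and $\pi(d\eta)P_\eta^0(dO)$ when it is
zero. The public part has the same law under both hypotheses, so this store contributes nothing to $\KL(\nu^1\|\nu^0)$.

Lemma~\ref{lem:block} now gives
\[
  \KL\bigl(\PP^1_{\hat\theta}\|\PP^0_{\hat\theta}\bigr)\le3\rho^2n(pM)\le3C_1^2c^2 .
\]
For small $\bar c\le h_0$, Pinsker's inequality bounds the total variation distance by $1/3$. The events $\{|e'(\hat\theta-\theta^i)|<h/2\}$,
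$i=0,1$, are disjoint, so their probabilities under the respective $\PP^i$ sum to at most $4/3$. One of their complements thus has probability
at least $1/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, choose $c$ in Theorem~\ref{thm:lower} so small that
$\mathbf P^1\in\mathcal P$. The risk under one of $\mathbf P^0$ and $\mathbf P^1$ is then at least $h^2/12$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orders}]
(i) The partition into weeks gives $n(M)\le M(W-1)$, and the single block gives $n(M)\le G(W-1)$. Conversely, choose all links of $\min\{M,G\}$
stores and apply Lemma~\ref{lem:n}(iv).

(ii) Let $L:=\lceil\sqrt{MG}\rceil$, so that $2\le L\le G$. For a block $I$ of length $L$, let $N_I$ count the pairs of markets with the same
store. Then $r(I)\le N_I$ and $EN_I=L(L-1)/(2G)\in[M/4,2M]$. The indicators of the pairs are pairwise independent, so
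$EN_I^2\le EN_I+(EN_I)^2\le6M^2$. Also,
\[
  Er(I)=\sum_{j=0}^{L-1}\{1-(1-1/G)^j\}\ge\sum_{j=0}^{L-1}\frac{j}{2G}\ge\frac M8 .
\]
The Paley--Zygmund inequality gives $E\min\{M,r(I)\}\ge cM$. Divide the file into blocks of length $L$ and one remainder. Then \eqref{eq:n} and
Lemma~\ref{lem:n}(ii) yield $cM\lfloor T/L\rfloor\le En(M)\le3M\lceil T/L\rceil$.

(iii) There are $T-G$ links and no two are open together. Apply Lemma~\ref{lem:n}(iv).
\end{proof}

\section{Several Sets of Fixed Effects: Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Lower bound.} Fix a partition that attains $n(pM)$, and let $\theta\in\{-h,h\}$ with $h\le1/8$. Under hypothesis $1$, draw
$\mu\sim N(0,\tau^2I)$ and set $\alpha=-\theta\mu$, so that $y=\theta v+\xi$. Under the auxiliary hypothesis $0$, let $(\mu,x)$ have the same law,
and let $y\sim N(0,(1+h^2)I_T)$ be independent of them. Hypothesis $0$ is the same for both signs of $\theta$. Given $\Lambda=\mu$, the blocks are
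independent under both hypotheses.

Fix a block $I$, and rotate $D_I\mu$, $x_I$, and $y_I$ to an orthonormal eigenbasis of $D_ID_I'$. The coordinates are then independent. In a
coordinate with eigenvalue $\lambda$, denote the three variables by $(m,x,y)$ and put $v=x-m$. Then $m\sim N(0,\tau^2\lambda)$ is independent of
$(v,y)$. The pair $(v,y)$ has variances $1$ and $1+h^2$, and its covariance is $\theta$ under hypothesis $1$ and zero under hypothesis $0$.

Put $\beta:=1/(1+2\tau^2\lambda)$, $\sigma^2:=(1-\beta)/2$, and $\rho:=4\theta$. The public variable for this coordinate is a centered normal pair
$(w,\tilde w)$ with
\[
  \operatorname{Var}w=\frac1{2\beta},\qquad \operatorname{Var}\tilde w=\frac12+2h^2\beta,
\]
and with covariance $\theta$ under hypothesis $1$ and zero under hypothesis $0$. The divergence between these two laws is
$\frac12\log(1+4h^2\beta)\le2h^2\beta$. From the normal inputs $(U,V)$, the parties form
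\[
  m=(1-\beta)w-\sigma U,\qquad x=w+\zeta_1,\qquad y=\tilde w+\tfrac12\sigma V+\zeta_2 .
\]
Here $\zeta_1$ and $\zeta_2$ are independent centered normal variables private to the holder of $V$, with variances $1/2$ and
$1/2+h^2-2h^2\beta-\sigma^2/4>0$. Then $v=\beta w+\sigma U+\zeta_1$, and under both hypotheses
\[
  \operatorname{Var}m=\frac{1-\beta}{2\beta}=\tau^2\lambda,\qquad \operatorname{Var}v=1,\qquad
  \operatorname{Var}y=1+h^2,\qquad \operatorname{Cov}(m,v)=0 .
\]
Under hypothesis $1$,
\[
  \operatorname{Cov}(y,m)=(1-\beta)\theta-\tfrac12\sigma^2\rho=0,\qquad
  \operatorname{Cov}(y,v)=\beta\theta+\tfrac12\sigma^2\rho=\theta,
\]
and under hypothesis $0$ both covariances vanish. The holder of $U$ completes the construction by drawing $\mu$ from its conditional law given
$D_I\mu$. The block thus has a $(\rho,\Delta)$-representation with
\[
  \Delta=2h^2\sum_\lambda\frac1{1+2\tau^2\lambda},
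\]
where the sum runs over the eigenvalues of $D_ID_I'$ with multiplicity.

This sum tends to $r(I)$ as $\tau\to\infty$. Choose $\tau$ so that $\sum_b\Delta_b\le2h^2\{1+\sum_br(I_b)\}$. By Lemma~\ref{lem:block}, for either
sign of $\theta$, the divergence of the law of $\hat\theta$ from its law under hypothesis $0$ is at most $48h^2\{1+n(pM)\}$. Choose $h$ to make this
equal to $1/32$. By Pinsker's inequality and the triangle inequality, the laws of $\hat\theta$ under $\theta=h$ and $\theta=-h$ are within total
variation distance $1/4$. For one sign, $|\hat\theta-\theta|\ge h$ therefore has probability at least $3/8$. The supremum over $(\alpha,\mu)$ is at
least the average over the prior, so $\mathcal R\ge3h^2/8=c/\{1+n(pM)\}$.

\emph{Upper bound.} Let $k:=\lfloor M/(C'\log T)\rfloor$ for a large absolute constant $C'$, and take $C\ge C'$ so that $k\ge1$. Use the partition of
Lemma~\ref{lem:n}(iii) with $pk$ in place of $k$. In each block choose an orthonormal basis of the space in \eqref{eq:r}, and assign at most $k$ of
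its vectors to each pass. Over all blocks this gives orthonormal vectors $q_1,\ldots,q_N$ with $D'q_i=0$ and
\[
  N\ge n(pk)/2\ge c\,n(pM/\log T).
\]
If $N=0$, report zero. Otherwise, $q_i'x=q_i'v$ and $q_i'y=\theta q_i'v+q_i'\xi$. The products $(q_i'x)(q_i'y)$ are thus i.i.d.\ with mean $\theta$
and variance $1+2\theta^2\le3$, and their average has mean squared error at most $3/N$.

Partial sums of $q_i'x$ can be arbitrarily large, so we compute with residues. While a block is read, accumulate
$\sum_t\lfloor T^3q_{it}x_t\rfloor$ modulo $2T^6+1$ for each assigned $i$, and likewise for $y$. At the end of the block, read each register as an
integer in $[-T^6,T^6]$, add the products to a running total, and clear the registers. This takes $O(k\log T)\le M$ bits. If $|q_i'x|\le T^3-1$, the
register divided by $T^3$ is within $T^{-2}$ of $q_i'x$, and the same holds for $y$. These $2N$ variables are centered normal with variance at most
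two, so all of them satisfy this bound outside an event of probability $O(1/T)$. Report the total divided by $NT^6$, truncated to $[-1,1]$. Its mean
squared error is at most $C/N+C/T\le2C/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
\emph{One set.} Sort by label. There are at least $(T-G)/2$ disjoint pairs of adjacent rows with the same label. Lemma~\ref{lem:n}(ii) gives
$(T-G)/2\le n^\ast(M)\le T$.

\emph{Three or more sets.} In every order, Lemma~\ref{lem:n}(ii) gives $n(M)\ge\min\{M,T-KG\}\ge M/2$.

For the converse, suppose that $D'q=0$ and that the support of $q\ne0$ has size $L$. Each label used in the support occurs there at least twice. So
$L\ge2$, and each set of effects uses at most $L/2$ labels. For given rows and one set of effects, with $L\le2G/e$, this has probability at most
\[
  \binom{G}{\lfloor L/2\rfloor}\Bigl(\frac L{2G}\Bigr)^L\le\Bigl(\frac{eL}{2G}\Bigr)^{L/2}.
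\]
Using three sets, the probability that such a support exists is at most
\[
  \Bigl(\frac{e\kappa G}{L}\Bigr)^L\Bigl(\frac{eL}{2G}\Bigr)^{3L/2}=\bigl(C\sqrt{L/G}\bigr)^L .
\]
For small $c$, the sum over $2\le L\le cG$ is $O(1/G)$. Hence, with probability approaching one, $r(I)=0$ for every set of at most $cG$ rows. In any
order, blocks of length $\lfloor cG\rfloor$ then give $n(M)\le CM$.

\emph{Two sets, upper bound on $n^\ast$.} View the rows as the edges of a bipartite multigraph on $2G$ vertices. If a set $I$ of edges touches $v$
vertices and has $\chi$ connected components, then $\operatorname{rank}(D_I)=v-\chi$ and $r(I)=|I|-v+\chi$.

The expected number of cycles of length $j$ is at most $G^jT^jG^{-2j}=\kappa^j$, where two parallel edges count as a cycle. Put
$j_0:=\log T/(4\log\kappa)$. With probability approaching one, at most $\sqrt T$ cycles have length at most $j_0$. Let $E_0$ contain one edge of each.

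For $v\le L\le G/e$, the probability that some $L$ edges lie within some $v$ vertices is at most
\[
  \binom TL\binom{2G}{v}\Bigl(\frac vG\Bigr)^{2L}\le(2e^2\kappa)^L\Bigl(\frac LG\Bigr)^{L-v}.
\]
Put $C_3:=\log(4e^2\kappa)$. If $L-v>1+C_3L/\log(G/L)$, this is at most $2^{-L}L/G$. The sum of these bounds over $v$ and $L$ is $O(1/G)$. So, with
probability approaching one, every set of $L\le G/e$ edges on $v$ vertices satisfies
\begin{equation}\label{eq:excess}
  L-v\le1+C_3L/\log(G/L).
\end{equation}

Now let $|I|\le L\le G/e$. Each component of $I\setminus E_0$ that contains a cycle has more than $j_0$ edges, so there are at most $L/j_0$ of them.
The other components contribute nothing to $r$. If there is at least one such component, apply \eqref{eq:excess} to their union and note that
$L/\log(G/L)$ increases in $L$. In either case,
\[
  r(I)\le|I\cap E_0|+\frac{C_3L}{\log(G/L)}+\frac{2L}{j_0}\le|I\cap E_0|+\frac{CL}{\log(G/L)} .
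\]
If $M\le G/e^4$, take $L=\lceil\sqrt{MG}\rceil$. Then $L\le G/e$ and $\log(G/L)\ge\frac14\log(G/M)$. In any order, blocks of length $L$ give
\[
  n(M)\le\sqrt T+\frac{CT}{\log(G/M)}+T\sqrt{M/G}\le\frac{CT}{\log(eT/M)} .
\]
If $M>G/e^4$, the same bound follows from $n(M)\le T$.

\emph{Two sets, lower bound on $n^\ast$.} Let $\ell:=\max\{2,\lceil\log_2(2G/M)\rceil\}$. We claim that any set of more than $4G$ edges contains a
nonempty subset $H$ with
\begin{equation}\label{eq:piece}
  \min\{M,r(H)\}\ge\frac{|H|}{8\ell+2}.
\end{equation}
Repeatedly delete vertices of degree at most two. This removes at most $4G$ edges and leaves a nonempty graph with minimum degree at least three, say on
$v$ vertices. If it has a cycle of length at most $2\ell+1$, that cycle satisfies \eqref{eq:piece}.

Otherwise, every ball of radius $\ell$ is a tree with at least $2^\ell$ vertices. Choose a maximal set of $k$ centers at mutual distances greater than
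$2\ell$. Their balls are disjoint, so $k\le v2^{-\ell}\le\min\{M,v/4\}$. By maximality, there is a spanning forest of $k$ trees rooted at the centers,
with depth at most $2\ell$. At least $3v/2-v\ge2k$ edges lie outside the forest. Let $H$ consist of $2k$ of them and the forest paths from their
endpoints to the roots. Then $|H|\le2k(4\ell+1)$. If $H$ touches $v'$ vertices, it contains at least $v'-k$ forest edges, so $r(H)\ge|H|-v'\ge k$. This
proves \eqref{eq:piece}.

Remove such subsets one after another until at most $4G$ edges remain, and list each subset consecutively in the file. Lemma~\ref{lem:n}(ii) gives
\[
  n^\ast(M)\ge\frac{T-4G}{8\ell+2}\ge\frac{cT}{\log(eT/M)},
\]
because $\kappa>4$.
\end{proof}

\end{document}
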